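# Pass Lower Bounds for Quantum Streaming Algorithms on Large Matrices via Random Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections give a relative-error low-rank approximation in the Frobenius norm in two passes over the data. For the spectral norm, for regression in subquadratic space and for long matrix products, the known algorithms iterate and take many passes. We show that many passes are necessary, even when the memory is quantum and computation is free. Our main results are the following.

- Any constant-factor rank-one approximation of a $d\times d$ matrix in the spectral norm in $p$ passes requires $d^2/(\log d)^{O(p)}$ qubits. With $d^{2-\Omega(1)}$ qubits it therefore takes $\Omega(\log d/\log\log d)$ passes.
- For $\ell_2$ regression with condition number $\kappa$, the conjugate gradient rate of $(\kappa-1)/(\kappa+1)$ per pass is optimal up to $d^2/\mathrm{poly}(p,\kappa,\log d)$ qubits.
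- For applying a chain of $k$ matrices of size $n\times n$ to a vector we find the exact number of passes, for every order of arrival, up to $\Omega(n^2/(k^3\log n))$ qubits.

## 1 Introduction

This paper proves lower bounds on the number of passes needed for low-rank approximation, $\ell_2$ regression and products of several matrices. Sarlós [20] showed that two passes, with memory linear in the dimensions, give a $(1+\epsilon)$ relative-error rank-$k$ approximation in the Frobenius norm. He asked whether a pass efficient algorithm can reach error $(1+\epsilon)\sigma_{k+1}$ in the spectral norm. He also asked what lower bounds hold for *any* pass efficient algorithm for the three problems. His Appendix B.1 leaves a further gap: a product of $k$ matrices takes one pass when they arrive in a favorable order, and $k$ passes in general.

We take "any" to include algorithms with quantum memory. Such memory saves exponential space for natural streaming problems [12], and quantum messages can save exponential communication in regression when the output is a quantum state [17]. It also suggests a way to save passes. An orthogonal matrix $O$ fits into $2\log n$ qubits as the state $n^{-1/2}\sum_j|j\rangle\otimes O|j\rangle$. With probability $1/n$, this state can later apply $O$ to a vector that was unknown when $O$ went by. With many such states one might hope to run the steps of an iteration out of order.

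Our central result (Theorem 8) answers the spectral norm question in the negative. With $d^{2-\Omega(1)}$ bits or qubits, no constant number of passes gives any constant approximation factor. The power method needs $O(\log d)$ passes and $O(d)$ words, so the bound is tight up to a factor $\log\log d$.

We also show that a chain product cannot be evaluated in even one pass fewer than the obvious algorithm takes (Theorem 6). From this we obtain the optimal convergence rate for regression (Theorem 7) and an $\Omega(1/\sqrt\epsilon)$ pass bound for the top principal component (Theorem 12). All proofs let the holder of each part of the input keep unlimited private quantum memory, so they are communication lower bounds as well.

The proofs rest on two ideas. The first is an operator inequality for random rotations (Lemma 3). It implies that a quantum system of far fewer than $n^2$ qubits knows little more about $Ox$ than went into it about $x$. The second deals with the lack of a transcript. A quantum protocol can erase what it has learned, or split it into shares that are useless one by one, so it is not enough to track what each party knows. We replace each party by a surrogate that knows the hidden singular vector, and track how fast the surrogate has to vary with that vector (Lemma 11).

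After related work and notation, Section 2 proves the operator inequality and the bound for products. Section 3 applies that bound to regression. Section 4 treats the singular value decomposition.

### 1.1 Comparison with previous results

Clarkson and Woodruff [4] proved nearly tight one-pass space bounds for products, regression and Frobenius norm approximation. Dagan, Kur and Shamir [5] showed that one-pass regression needs $\Omega(d^2)$ bits already at constant accuracy. Over finite fields, rank problems need quadratic quantum communication in any number of rounds [21]. Our problems admit no bound of that kind, because iterative methods solve them with little total communication.

The optimality of iterative methods has been established under restricted access to the matrix. For matrix-vector queries see Simchowitz, El Alaoui and Recht [22] on eigenvectors, Bakshi and Narayanan [3] on spectral low-rank approximation, and Dereziński, Epperly and Meyer [6] on linear systems. The multi-round bounds of Arjevani and Shamir [2] assume that the iterates stay in certain linear spans.

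The result closest to Theorem 8 is due to Kacham and Woodruff [11]. They show that a 2-approximation in the spectral norm needs $\Omega(\log d/\log\log d)$ rounds of $d^{2-\Omega(1)}$ *linear* measurements. We obtain the same order for arbitrary classical or quantum computation and every constant factor.

For permutation matrices, a chain product is pointer chasing [19, 13]. Its space bounds cannot exceed the size of a few vectors. The outline of our proof of Theorem 6 follows the quantum pointer chasing argument of Jain, Radhakrishnan and Sen [10]: one party is steered from a reference state, and then a one-way bound is applied. The new ingredient is a one-way bound that holds up to nearly $n^2$ qubits and loses only an additive term per step. Its proof takes moments, as Drury [7] did for $k$-plane transforms and Liu [15] did for quantum advice. Encoding a chain of unitaries in a linear system is a standard device; see [9].

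### 1.2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(A)$ for the $i$th largest singular value, and $A^+$ for the pseudoinverse. The letter $c$ denotes a sufficiently small absolute constant. We assume $n,d\ge2$, and all choices of operators are made measurably.

**Streaming with quantum memory.** We use the following model.

**Definition 1** *The input is a sequence of parts. A $p$-pass algorithm with $s\ge1$ qubits scans the parts $p$ times. At each part it applies to its memory an arbitrary quantum channel, determined by the contents and position of the part, the number of the pass, and a free random string. The output is obtained by measuring the final memory.*

Classical algorithms are a special case, as are algorithms that read a part row by row or entry by entry. We allow real entries. Our inputs are random, so we may fix the random string.

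Give each part to its own *player*. Replace each channel by an isometry whose environment stays in the workspace of that player. The memory now travels between the players as a message. Expanding every message in the standard basis [26, 14] shows that, for fixed parts $X_i$, the global state is
$$\sum_\pi\ \bigotimes_i a^i_\pi(X_i).\tag{1}$$
Here $\pi$ lists one basis string for each message so far, and a message in transit is one more tensor factor. The vector $a^i_\pi$ has norm at most 1. It depends on $\pi$ only through the messages that player $i$ sent or received, so each player has at most $4^{ps}$ such vectors.

**Quantum information.** We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in nats. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. A *test* is an operator $0\preceq T\preceq\mathrm{Id}$. Besides data processing we use the following standard facts [23, 25].

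**Fact 2**

1. *For states $\rho,\omega$ and $N\succ0$ we have $\operatorname{tr}\rho\ln N\le \mathrm{KL}(\rho\|\omega)+\ln\operatorname{tr}\omega N$.*
2. *If the orthogonal projectors $P_1,\dots,P_L$ sum to $\mathrm{Id}$ and $X\succeq0$, then $X\preceq L\sum_jP_jXP_j$.*
3. *For a classical vector $y$, a quantum system $M$ and a product distribution $\nu$,*
$$\sum_l\mathrm{KL}(\rho_{y_lM}\|\nu_l\otimes\rho_M)\le I(y;M)+\mathrm{KL}(\mathrm{law}(y)\|\nu).$$
4. *The entropy of a mixture of pure states is at most the Shannon entropy of the weights.*
5. *$F(\rho,\sigma)$ is the minimum of $\sum_i\sqrt{\rho_i\sigma_i}$ over measurements, where $\rho_i$ and $\sigma_i$ are the weights of outcome $i$.*

**Random rotations.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with $n$ large. The ball $\mathcal B$ of radius $2\sqrt n$ has $\gamma(\mathcal B)\ge1-e^{-n/2}$. Fix $\delta\in[1/n,1/2]$ and put $\tau=\sqrt{1-\delta^2}$. Let $O$ be a Haar orthogonal matrix, let $x,g,y'\sim\gamma$, all independent, and set
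$$y=\tau Ox+\delta g.\tag{2}$$
For a dimension bound $D$ with $n\le D\le e^{n^2}$ we write
$$\Delta=\sqrt{\ln D\,\ln n}.$$

## 2 Matrix multiplication

In this section we determine the number of passes needed for a chain product. We begin with the inequality used throughout the paper. It compares the correlated pair $(x,y)$ with the independent pair $(x,y')$.

**Lemma 3** *Let $N$ be a bounded function on $\mathbb R^n\times\mathbb R^n$ whose values are Hermitian matrices of size at most $D$. Suppose that $N$ vanishes outside $\mathcal B\times\mathcal B$ and that $\mathbf E\,N(x,y')^2\preceq\mathrm{Id}$. Then $W_O=\mathbf E[N(x,y)\mid O]$ satisfies $\mathbf E\|W_O\|^2\le e^{O(\Delta)}$.*

PROOF: The density of $\tau a+\delta g$ with respect to $\gamma$, at the point $b$, is the symmetric kernel
$$\mathcal K(a,b)=\delta^{-n}\exp\Big(-\frac{\tau^2\|a\|^2-2\tau\langle a,b\rangle+\tau^2\|b\|^2}{2\delta^2}\Big).$$
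On $\mathcal B\times\mathcal B$ its logarithm is $4n^{5/2}$-Lipschitz in $a$. Let $h=\lceil\sqrt{\ln D/\ln n}\,\rceil\le n$. For $h$-tuples $X,Y$ of vectors put
$$\mathcal K_h(X,Y)=\mathbf E_O\prod_{i=1}^h\mathcal K(Ox_i,y_i).$$
This function is unchanged when $X$ is rotated, and $\int\mathcal K_h(X,Y)\,d\gamma^h(X)=1$.

Partition $\mathcal B^h$ into cells as follows. Rotate $X$ into the first $h$ coordinates by its QR factorization, and round the $h^2$ entries down to multiples of $n^{-3}/4$. Tuples with the same result form a cell. There are $n^{O(h^2)}$ cells. For $Y\in\mathcal B^h$, the Lipschitz bound shows that $\mathcal K_h(\cdot,Y)$ varies by a factor of at most $e^h$ within a cell. Hence for $X,Y\in\mathcal B^h$
$$\mathcal K_h(X,Y)\le w(X):=\frac{e^h}{\gamma^h(\text{cell of }X)},\qquad \int_{\mathcal B^h}w\,d\gamma^h\le n^{O(h^2)}.$$

Let $\Pi(X,Y)=N(x_1,y_1)\cdots N(x_h,y_h)$. Draw the pairs independently from (2) with a common $O$. Then $W_O^h=\mathbf E[\Pi\mid O]$, and Cauchy-Schwarz gives
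$$\|W_O^h\|_F^2\le n^{O(h^2)}\,\mathbf E\big[\|\Pi(X,Y)\|_F^2/w(X)\ \big|\ O\big].$$
After averaging over $O$, the pair $(X,Y)$ has density $\mathcal K_h$ with respect to $\gamma^{2h}$. Thus the last expectation is on average at most $\mathbf E\|\Pi(X,Y')\|_F^2$, where $Y'\sim\gamma^h$ is independent of $X$. Applying $\mathbf EN^2\preceq\mathrm{Id}$ to one factor at a time bounds this by $D$. Since $W_O$ is Hermitian, $\mathbf E\|W_O\|^{2h}\le Dn^{O(h^2)}$. Take $h$th roots. $\square$

**Corollary 4** *Let $\omega_O\succeq0$ have size at most $D$ and trace at most 1, and let $\bar\omega=\mathbf E\,\omega_O$. Suppose that $0\preceq N\preceq e^{n^3}\mathrm{Id}$ vanishes outside $\mathcal B\times\mathcal B$ and that $\mathbf E\operatorname{tr}\bar\omega N(x,y')^2\le1$. Then $\mathbf E\operatorname{tr}\omega_ON(x,y)\le e^{O(\Delta)}$.*

PROOF: Let $Q=\mathbf EN(x,y')^2$. Let $P_0$ be its spectral projector for $[0,1]$, and $P_j$ the one for $(2^{j-1},2^j]$. Only $L=O(n^3)$ of these are nonzero, and $\operatorname{tr}\bar\omega P_j\le2^{1-j}$.

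Since $\mathbf E(P_jN(x,y')P_j)^2\preceq P_jQP_j\preceq2^j\mathrm{Id}$, Lemma 3 gives $\mathbf E\|P_jW_OP_j\|^2\le2^je^{O(\Delta)}$. Also $\mathbf E(\operatorname{tr}\omega_OP_j)^2\le2^{1-j}$. By Fact 2(2) and Cauchy-Schwarz,
$$\mathbf E\operatorname{tr}\omega_OW_O\le L\sum_j\mathbf E\big[\operatorname{tr}(\omega_OP_j)\,\|P_jW_OP_j\|\big]\le L^2e^{O(\Delta)}=e^{O(\Delta)}.\quad\square$$

The next lemma is a form of the substate theorem [10, 1]. We need the exact error term, and give the short proof in Appendix A.

**Lemma 5** *Let $\mathcal H$ be finite dimensional. Let the unit vector $\Psi\in\mathcal H\otimes\mathcal R$ and the vector $\Phi\in\mathcal H\otimes\mathcal H'$ have marginals $\rho$ and $\sigma$ on $\mathcal H$. Suppose every test with $\operatorname{tr}T\sigma\le\lambda^{-2}$ has $\operatorname{tr}T\rho\le\eta^2$. Then some linear map $G:\mathcal H'\to\mathcal R$ satisfies $\|G\|\le\lambda$, $\|G\Phi\|\le1$ and $\|\Psi-G\Phi\|\le\eta$.*

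Now let orthogonal $n\times n$ matrices $A_1,\dots,A_k$ arrive in a fixed order, each as one part. We wish to approximate $v=A_k\cdots A_1e_1$. Multiplying the current vector by the next matrix whenever it comes by takes $O(n)$ words and
$$p^*=1+\#\{t:\ A_{t+1}\text{ arrives before }A_t\}$$
passes.

**Theorem 6** *Let $p<p^*$ and $s\le cn^2/(k^3\ln n)$. For independent Haar matrices $A_t$, a $p$-pass algorithm with $s$ qubits outputs a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge1/2$ with probability at most $1/10$.*

PROOF: Set $\delta=1/n$ and $D=n4^{ks}$. The assumption on $s$ gives $k\le n^{2/3}$. By the choice of $c$ we may assume that $n$ is as large, and $k\Delta/n$ as small, as we need.

Let $g_t\sim\gamma$, and let $r_0,\dots,r_k$ be distributed as $\|g\|$, all independent. Define
$$x_0=r_0e_1,\qquad y_t=\tau A_tx_{t-1}+\delta g_t,\qquad x_t=r_t\,y_t/\|y_t\|.$$
For $t\ge1$ the vector $x_t$ has law $\gamma$ and is independent of $x_{<t}$. With probability $1-o(1)$ the noise moves the direction by $O(1/n)$ in every step, so $x_k/\|x_k\|$ is within $1/4$ of $v$. Given $x_{\le t}$, the matrices are independent, and those after $A_t$ are still Haar.

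Give each player an extra register, the space $L^2$ of Haar measure, which controls its isometries. Start this register in the square root of the conditional density of the player's matrix given $x_{\le t}$. At a moment between two visits, let $\Psi_{x_{\le t}}$ be the resulting global pure state. Let $\rho_{x_{\le t}}$ be its marginal on everything except player $t$; this includes the memory.

Call $x_t$ *$(\lambda,\eta)$-hidden* if there are reference operators $\sigma_{x_{<t}}\succeq0$, of trace at most 1, such that for all families of tests
$$\operatorname{tr}T_{x_{\le t}}\sigma_{x_{<t}}\le\lambda^{-2}\ \text{ for all }x_{\le t}\quad\Longrightarrow\quad\mathbf E\operatorname{tr}T_{x_{\le t}}\rho_{x_{\le t}}\le\eta^2.$$
At the start $x_1$ is $(n,1/n)$-hidden, since $\rho_{x_{\le1}}$ does not depend on $x_1$. A visit to a player other than $t$ keeps $x_t$ hidden, because we can apply the same isometry to the reference. The main step is the following claim.

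> If $x_t$ is $(\lambda,\eta)$-hidden, with $t<k$ and $\lambda\le e^n$, then at the same moment $x_{t+1}$ is $(\lambda',\eta+3/n)$-hidden, where $\lambda'=\lambda e^{C\Delta}$ for an absolute constant $C$.

To prove it, fix $x_{<t}$ and write $x=x_t$ and $O=A_{t+1}$. By (1), the state of player $t+1$ in $\Psi_x$ is supported on the span $\mathcal H$ of the functions $O\mapsto a^{t+1}_\pi(O)$. This space has dimension at most $D$ and does not depend on $x$. Take the marginal of $\sigma_{x_{<t}}$ on player $t+1$, compress it to $\mathcal H$, and purify it to $\Phi\in\mathcal H\otimes\mathcal H'$ with $\dim\mathcal H'\le D$.

Apply Lemma 5 for each $x$, with the least admissible error $\eta_x$. We obtain maps $G_x$ from $\mathcal H'$ to everything except player $t+1$, with
$$\|G_x\|\le\lambda,\qquad\|G_x\Phi\|\le1,\qquad\|\Psi_x-G_x\Phi\|\le\eta_x.$$
A test on $\mathcal H$ is a test on the players other than $t$. Hence the mean of $\eta_x^2$ over $x_{\le t}$ is at most $\eta^2$.

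View $\Phi$ as a function of $O$. Let $\omega_O$ be the marginal of $\Phi(O)$ on $\mathcal H'$, and let $\bar\omega=\mathbf E\,\omega_O$. The new reference is $G_x\bar\omega G_x^\dagger$.

Consider tests $T_{x,x_{t+1}}$ of weight at most $\lambda'^{-2}$ under this reference. Their mean acceptance probability can be computed on $\Psi_x$: measure $O$, draw $y=y_{t+1}$ and $x_{t+1}$, and apply the test. Modify this experiment to reject if $\operatorname{tr}\omega_O>n^2$, or if $x$ or $y$ lies outside $\mathcal B$. Since $O$ is Haar and $\operatorname{tr}\bar\omega\le1$, this changes the acceptance probability by at most $3/n^2$.

On $G_x\Phi$ the modified experiment has mean acceptance weight $\mathbf E\operatorname{tr}\omega'_ON(x,y)$. Here $\omega'_O$ is $\omega_O$ if its trace is at most $n^2$ and zero otherwise, and
$$N(x,y)=\mathbf 1_{x,y\in\mathcal B}\ \mathbf E\big[G_x^\dagger T_{x,x_{t+1}}G_x\ \big|\ x,y\big].$$
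Pointwise we have $0\preceq N\preceq\lambda^2\mathrm{Id}$, and so $\operatorname{tr}\bar\omega N^2\le\lambda^2\operatorname{tr}\bar\omega N\le(\lambda/\lambda')^2$. Apply Corollary 4 to $\omega'_O/n^2$ and $N\lambda'/\lambda$. It bounds the weight by $n^2e^{O(\Delta)}\lambda/\lambda'$, which is at most $n^{-2}$ for large $C$.

The square root of the mean acceptance weight of the modified experiment is a seminorm on families of vectors, dominated by their $L^2$ norm. So the square root of the original acceptance probability is at most $\sqrt3/n+\eta+1/n$. This proves the claim.

Now follow the algorithm. Whenever $x_t$ is the current hidden vector and the next visit is to player $t$, first use the claim to pass to $x_{t+1}$. Since $p<p^*$, the visits do not contain $1,2,\dots,k$ as a subsequence, so this never happens with $t=k$. After the last visit, use the claim until $t=k$. Then $x_k$ is $(\lambda,3k/n)$-hidden with $\lambda=e^{O(k\Delta)}\le e^{n/200}$.

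Finally, test whether the output satisfies $|\langle\hat v,x_k\rangle|\ge\|x_k\|/4$. The reference does not depend on $x_k$, so the mean weight of this test under it is at most $2e^{-n/32}$. By Markov's inequality the weight exceeds $\lambda^{-2}$ with probability $o(1)$. Replace the test by zero in those cases. It follows that the original test accepts with probability at most $(3k/n)^2+o(1)=o(1)$. But it accepts whenever $|\langle\hat v,v\rangle|\ge1/2$ and $x_k/\|x_k\|$ is within $1/4$ of $v$. $\square$

**Remark.** The theorem also limits algorithms that only prepare a quantum state $\rho$ with $v^T\rho v\ge0.9$. From $O(n)$ parallel copies one can estimate $\rho$ to within $0.1$ in the spectral norm [8]. The real unit vector maximizing the estimated quadratic form has overlap at least $0.6$ with $v$. So such algorithms need $p^*$ passes as long as $s\le cn/(k^3\ln n)$.

## 3 The $\ell_2$ regression

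In this section the rows of an invertible $d\times d$ matrix $A$ arrive together with the entries of $b$, and we wish to make $\|A\hat w-b\|$ small. Suppose that the condition number of $A$ is at most $\kappa>1$, and let
$$\mu=\frac{\kappa-1}{\kappa+1}.$$
One pass multiplies a vector by $A^TA$. In exact arithmetic, conjugate gradient on the normal equations therefore reaches residual $2\mu^{p-1}\|b\|$ in $p$ passes with $O(d)$ words. We show that the base $\mu$ cannot be improved.

**Theorem 7** *Let $s\le cd^2/((p+\kappa)^5\ln d)$. There is a distribution over $d\times d$ systems of condition number at most $\kappa$ on which every $p$-pass algorithm with $s$ qubits has*
$$\|A\hat w-b\|>\tfrac13\,\mu^{p+1}\|b\|$$
*with probability at least $9/10$.*

PROOF: Let $k=p+1$ and $h=\lceil1/(1-\mu)\rceil\le2/(1-\mu)=\kappa+1$. Let $n=\lfloor d/(k+h)\rfloor$. The unknowns are blocks $w_t\in\mathbb R^n$ for $-h<t\le k$. With $w_{-h}=0$, the equations are
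$$w_t-\mu A_tw_{t-1}=b_t.$$
For $t\le0$ take $A_t=\mathrm{Id}$ and $b_t=e_1$. For $t\ge1$ take $A_t$ Haar and $b_t=0$. Pad $A$ with an identity block and $b$ with zeros. All singular values lie in $[1-\mu,1+\mu]$, so the condition number is at most $\kappa$. The row blocks arrive in decreasing order of $t$, which gives $p^*=k>p$.

We have $\|b\|=\sqrt h$. The last block of the exact solution is
$$w_k=\mu^k\,\frac{1-\mu^h}{1-\mu}\,v,\qquad\text{where }1-\mu^h\ge1-1/e.$$
Suppose that the residual of $\hat w$, with blocks $f_t$, has norm at most $\mu^k\sqrt h/3$. Unrolling the recurrence gives
$$\|\hat w_k-w_k\|\le\sum_t\mu^{k-t}\|f_t\|\le\frac{\mu^k}{3}\sqrt{\frac h{1-\mu^2}}\le\frac{\sqrt2\,\mu^k}{3(1-\mu)}\le\frac34\|w_k\|.$$
Then $\hat w_k/\|\hat w_k\|$ has inner product more than $1/2$ with $v$. By Theorem 6 this has probability at most $1/10$. $\square$

## 4 Relative-error SVD

In this section we prove our central result. A unit vector $\hat w$ is an *$\alpha$-approximation* for $A$ if
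$$\|A(\mathrm{Id}-\hat w\hat w^T)\|\le\alpha\,\sigma_2(A).$$
The row space of any rank-one matrix within spectral distance $\alpha\sigma_2(A)$ of $A$ yields such a vector.

**Theorem 8** *For every $\alpha\ge1$ there is a constant $C_\alpha$ such that the following holds for large $d$. Suppose that a $p$-pass algorithm with $s$ qubits reads the rows of any $d\times d$ matrix and outputs an $\alpha$-approximation with probability at least $2/3$. Then*
$$s\ge\frac{d^2}{(\ln d)^{C_\alpha p}}.$$

We first describe the hard input. Let $m=\lceil16(\alpha+1)^2\rceil$ and $\delta=1/(10\sqrt m)$. Let $q\ge m$ be a sufficiently large constant and $n=\lfloor d/q\rfloor$. In the proof of Theorem 8, implied constants may depend on $\alpha$.

Let $V\in\mathbb R^{qn\times n}$ be a stack of independent Haar matrices $O_1,\dots,O_q$. With independent standard Gaussian vectors $u\in\mathbb R^n$ and $g,g'\in\mathbb R^{qn}$, set
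$$y=\tau Vu+\delta g,\qquad z=y+\delta g'.\tag{3}$$
Given $V$, the vector $z$ is a centered Gaussian with covariance at most $2q\,\mathrm{Id}$.

Draw $z$ from its marginal distribution. Then draw $V_1,\dots,V_m$ independently from the law of $V$ given $z$. The part of player $i$ consists of the rows of $V_i^T/\sqrt q$, and $A$ is the stack of these parts, padded with zeros. The following claim is a routine net argument, which we defer to Appendix B.

**Claim 9** *With probability $1-o(1)$, every $\alpha$-approximation $\hat w$ for $A$ satisfies $|\langle\hat w,z\rangle|\ge\sqrt n/2$.*

Next we put Corollary 4 into entropic form.

**Lemma 10** *Let $O,x,y$ be as in (2). Let $\xi$ be independent of $O$ given $(x,y)$, and put $Z=(x,y,\xi)$. Let $M$ be a quantum system of dimension at most $D$ whose state depends arbitrarily on $(O,Z)$. Then*
$$I(Z;M)\le2\,I(Z;M\mid O)+O(\Delta).$$

PROOF: Let $\rho_Z$ and $\omega_O$ be the states of $M$ given $Z$ and given $O$, and let $\bar\omega$ be the average state. Replace each eigenvalue $a$ of $\bar\omega$ by the least power of two that is at least $\max(a,1/D)$. The result $\sigma\succeq\bar\omega$ has trace at most 4 and $L=O(\ln D)$ spectral projectors $P_j$. Put
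$$T_Z=\mathrm{Id}+\sigma^{-1}\sum_jP_j\rho_ZP_j.$$
This operator commutes with $\sigma$, its spectrum lies in $[1,D+1]$, and $\operatorname{tr}\bar\omega T_Z\le\operatorname{tr}\sigma T_Z\le5$.

Fact 2(2) gives $\rho_Z\preceq L\sigma T_Z$. As the logarithm is operator monotone,
$$I(Z;M)\le\mathbf E\,\mathrm{KL}(\rho_Z\,\|\,\sigma/\operatorname{tr}\sigma)\le\mathbf E\operatorname{tr}\rho_Z\ln T_Z+\ln(4L).$$
Redefine $T_Z=\mathrm{Id}$ when $x$ or $y$ lies outside $\mathcal B$. This changes the right side by $o(1)$.

Apply Fact 2(1) to the state of $M$ given $(O,Z)$, with $\omega=\omega_O$ and $N=\sqrt{T_Z}$. By Jensen's inequality,
$$\tfrac12\,\mathbf E\operatorname{tr}\rho_Z\ln T_Z\le I(Z;M\mid O)+\ln\mathbf E\operatorname{tr}\omega_O\sqrt{T_Z}.$$
Let $N(x,y)=\mathbf 1_{x,y\in\mathcal B}\,\mathbf E[\sqrt{T_Z}\mid x,y]$. Then $N^2\preceq\mathbf E[T_Z\mid x,y]$, so $\operatorname{tr}\bar\omega N^2\le5$ pointwise. Corollary 4 now gives $\mathbf E\operatorname{tr}\omega_O\sqrt{T_Z}\le1+\sqrt5\,e^{O(\Delta)}$. $\square$

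We turn to the protocol, and from now on regard the memory as part of the workspace of the player holding it. One small change avoids degenerate cases. With probability $1/(100m)$, decided by a private coin, a player stores all it receives and sends only halves of maximally entangled pairs. The Gram matrix of the vectors in (1) for this behavior is a positive multiple of the identity. So the vectors of each player, indexed by its own messages, become linearly independent. The success probability drops by at most $1/100$.

A *surrogate* for player $i$ is a family of vectors $r^i_\pi(z)$ in a finite dimensional space, indexed like the $a^i_\pi$ and smooth in $z$, such that
$$\langle r^i_\pi(z),r^i_{\pi'}(z)\rangle=\mathbf E\big[\langle a^i_\pi(V_i),a^i_{\pi'}(V_i)\rangle\ \big|\ z\big].\tag{4}$$
Write $\partial_l=\partial/\partial z_l$ for $l\le qn$. The *energy* of the surrogate is
$$\mathbf E\sum_l\Big\|\sum_\pi\partial_lr^i_\pi(z)\otimes\bigotimes_{j\ne i}r^j_\pi(z)\Big\|^2.$$
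The other surrogates enter this expression only through their Gram matrices, which are fixed by (4). Thus the energy does not depend on how they are chosen.

**Lemma 11** *Suppose that the players other than $j$ have surrogates of total energy $\mathcal E$, whose dimensions have product $D'\le D$. Then*

- *the workspace $W_j$ of player $j$ satisfies $I(z;W_j\mid V_j)=O(\mathcal E\ln n+1)$, and*
- *player $j$ has a surrogate of dimension $D'$ and energy $O(\mathcal E\ln n+\Delta)$.*

PROOF: Write $V=V_j$, and let $u,y$ be the variables that accompany it in (3). Let $B_V$ be the matrix whose rows are the vectors $a^j_\pi(V)$. Put $\beta_V=B_VB_V^\dagger$ and $\beta_z=\mathbf E[\beta_V\mid z]\succ0$.

Let $R=R_z$ have one column for each value of the messages of player $j$. That column is the sum of $\bigotimes_{i\ne j}r^i_\pi(z)$ over the values of all other messages. Every message involves some player other than $j$, so these product vectors are linearly independent and $R$ is injective.

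Regard the matrix $\theta(z,V)=R_zB_V$ as a bipartite vector. The inputs are independent given $z$. So by (4), $\theta$ is a unit vector, and its marginal on the second factor is the true state of $W_j$ given $(z,V)$. Call the first factor $M$. Its state is $R_z\beta_VR_z^\dagger$. The product rule gives
$$\mathbf E\sum_l\|\partial_l\theta\|_F^2=\mathbf E\sum_l\|(\partial_lR)\beta_z^{1/2}\|_F^2\le m\mathcal E,\tag{5}$$
where the derivatives are taken at fixed $V$.

*From energy to information.* Fix $V$. Write $z$ as a linear image of a standard Gaussian vector in $\mathbb R^{qn}$, under a map of norm at most $\sqrt{2q}$. Expand $\theta$ in the orthonormal Hermite polynomials of that vector, with coefficients $\theta_a$ for $a\in\mathbb N^{qn}$.

The average over $z$ of the pure state $\theta$ is a mixture of pure states with weights $\|\theta_a\|_F^2$. Moreover
$$\sum_a|a|\,\|\theta_a\|_F^2\le2q\,\mathbf E\Big[\sum_l\|\partial_l\theta\|_F^2\ \Big|\ V\Big].$$
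Since $\sum_a(qn+1)^{-|a|}\le e$, the Shannon entropy of the weights is at most $1+\ln(qn+1)\sum_a|a|\|\theta_a\|_F^2$. By Fact 2(4) and (5),
$$I(z;MW_j\mid V)=O(\mathcal E\ln n+1).\tag{6}$$
This proves the first statement.

*Removing the conditioning on $V$.* Let $Z=(u,y,z)$. For each $i\le q$, condition on $O_{<i}$ and apply Lemma 10. In that application $O=O_i$, the pair (2) is $u$ together with the $i$th block of $y$, and $\xi$ is the rest of $Z$. We get
$$I(Z;M\mid O_{<i})\le2I(Z;M\mid O_{\le i})+O(\Delta).$$
The state of $M$ is a function of $(z,V)$, so $I(Z;M\mid V)=I(z;M\mid V)$. As $q$ is constant, (6) yields
$$I(y;M\mid z)\le I(Z;M)=O(\mathcal E\ln n+\Delta).\tag{7}$$

*From information to derivatives.* Let $\rho=\rho_z=R\beta_zR^\dagger$ be the state of $M$ given $z$. Its range is that of $R$. Hence there are Hermitian matrices $L_l$ with
$$R(\partial_l\beta_z)R^\dagger=L_l\rho+\rho L_l.$$
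By (3), the logarithmic derivative in $z_l$ of the density of $y$ given $z$ is $(y_l-\mathbf E[y_l\mid z])/\delta^2$. Also $V$ is independent of $z$ given $y$. Therefore
$$\partial_l\beta_z=\delta^{-2}\,\mathbf E\big[(y_l-\mathbf E[y_l\mid z])\,\beta_V\ \big|\ z\big].$$
Fix $z$, and let $\ell$ be the result of measuring $L_l$ on $M$. The last two displays give
$$2\operatorname{tr}\rho L_l^2=\delta^{-2}\operatorname{Cov}(y_l,\ell).$$

Let $\nu_z$ be the law that $y$ would have given $z$ if $y$ were standard Gaussian. It is a product of Gaussians of variance at most $\delta^2$. Put $K_l=\mathrm{KL}(\rho_{y_lM}\|\nu_{z,l}\otimes\rho)$, still at fixed $z$.

A distribution whose mean differs by $a$ from that of $\nu_{z,l}$ has relative entropy at least $a^2/(2\delta^2)$ from it. By data processing, $\operatorname{Var}(\mathbf E[y_l\mid\ell])\le2\delta^2K_l$. Since $\mathbf E\ell^2=\operatorname{tr}\rho L_l^2$, Cauchy-Schwarz gives $\operatorname{tr}\rho L_l^2\le K_l/(2\delta^2)$.

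By Fact 2(3) and the chain rule,
$$\mathbf E\sum_lK_l\le I(y;M\mid z)+\mathrm{KL}(\mathrm{law}(y)\|\gamma^q).$$
The last term is $O(1)$. Indeed, the blocks of $y$ each have law $\gamma$ and are independent given $\|u\|$. So the term is at most the sum, over the blocks, of their mutual information with $\|u\|$. Even given the direction of $O_iu$, block $i$ is only a Gaussian observation of $\|u\|$, and carries at most $\operatorname{Var}\|u\|/(2\delta^2)=O(1)$ nats. With (7) we conclude that
$$\mathbf E\sum_l\|L_l\rho^{1/2}\|_F^2=O(\mathcal E\ln n+\Delta).\tag{8}$$

*The new surrogate.* Take the rows of $Y=R^+\rho^{1/2}$. Both $R$ and $\rho$ are smooth and of constant rank, so $Y$ is smooth. We have $RY=\rho^{1/2}$ and $YY^\dagger=\beta_z$. Thus the rows satisfy (4), they have dimension $D'$, and their energy is $\mathbf E\sum_l\|R\,\partial_lY\|_F^2$.

Fix $l$. Let $H=\partial_l\rho^{1/2}$ and $X=(\partial_lR)Y+L_l\rho^{1/2}$. Differentiating $\rho$ in two ways gives
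$$H\rho^{1/2}+\rho^{1/2}H=X\rho^{1/2}+\rho^{1/2}X^\dagger.$$
Work in an eigenbasis of $\rho$. If the basis vectors $a,b$ are not both in the kernel, this equation makes $H_{ab}$ a convex combination of $X_{ab}$ and $\overline{X_{ba}}$. If both are in the kernel, then $H_{ab}=0$, because $\rho^{1/2}$ stays positive semidefinite. Hence $\|H\|_F\le\sqrt2\|X\|_F$. (This is the known comparison of skew information with Fisher information [16].)

Since $R\,\partial_lY=H-(\partial_lR)Y$, we obtain
$$\|R\,\partial_lY\|_F\le(1+\sqrt2)\,\|(\partial_lR)\beta_z^{1/2}\|_F+\sqrt2\,\|L_l\rho^{1/2}\|_F.$$
Now (5) and (8) give the second statement. $\square$

PROOF: [Theorem 8] Before the first message, the constant 1 is a surrogate of energy zero for every player. Local isometries do not change Gram matrices, so surrogates need updating only when a message is sent.

Suppose player $j$ sends a message with basis strings $b$. Give the receiver the surrogate $r_\pi\otimes|b\rangle$, and leave the other players except $j$ unchanged. For any new surrogate of $j$, the vectors $\sum_br^j_{\pi b}\otimes|b\rangle$ have the same Gram matrix as the old surrogate. Thus the energies of all players other than $j$ stay the same. Give $j$ the surrogate from Lemma 11.

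Let $\Gamma$ be the sum of the logarithms of the surrogate dimensions. One message increases it to at most $2(\Gamma+s)$. There are at most $mp$ messages, so we may take $D=n\exp(2^{mp+1}s)$. If $D>e^{n^2}$, the theorem already holds. Otherwise $\Delta\le2^{O(p)}\sqrt s\,\ln n$.

Each message increases the total energy from $\mathcal E$ to $O(\mathcal E\ln n+\Delta)$. At the end it is at most $(\ln n)^{O(p)}\sqrt s$. The output is measured from the workspace of player $m$, so Lemma 11 gives
$$I(z;\hat w\mid V_m)\le(\ln n)^{O(p)}\sqrt s.$$

On the other hand, Claim 9 shows that $|\langle\hat w,z\rangle|\ge\sqrt n/2$ with probability at least $1/2$. If $\hat w$ and $z$ were independent given $V_m$, this event would have probability at most $2e^{-n/(16q)}$. By data processing $I(z;\hat w\mid V_m)=\Omega(n)$, and the theorem follows. $\square$

For the variance captured by the top principal component, Theorem 6 also gives a bound in terms of the accuracy. It matches the $O(\epsilon^{-1/2}\log d)$ passes of Krylov iteration [18] up to the logarithm.

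**Theorem 12** *Let $0<\epsilon\le1/400$ and $s\le c\,\epsilon^{5/2}d^2/\ln d$. Suppose that an algorithm with $s$ qubits reads the rows of any $d\times d$ matrix $A$ and, with probability at least $2/3$, outputs a unit vector with $\|A\hat w\|^2\ge(1-\epsilon)\sigma_1^2(A)$. Then it makes at least $k=\lfloor1/(20\sqrt\epsilon)\rfloor$ passes.*

PROOF: Let $L=2k$ and $n=\lfloor d/L\rfloor$. On blocks $w_0,\dots,w_{L-1}\in\mathbb R^n$, let $A$ have the rows $w_t+A_tw_{t-1}$ for $1\le t<L$, in decreasing order of $t$. Add the row $\sqrt2\langle e_1,w_0\rangle$ and pad with zeros. Here $A_t$ is Haar for $t\le k$ and the identity for $t>k$.

Rotate block $t$ by $(A_t\cdots A_1)^T$. Then $A^TA$ splits into $n$ tridiagonal matrices with off-diagonal entries 1. Their eigenvalues have the form $2+2\cos\phi$, as follows for $1\le i\le L$.

- The first has diagonal $(3,2,\dots,2,1)$ and eigenvectors $\cos((t+\frac12)\phi)$ with $\phi=(i-\frac12)\pi/L$.
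- The others have diagonal $(1,2,\dots,2,1)$ and eigenvectors $\sin((t+\frac12)\phi)$ with $\phi=i\pi/L$.

Therefore $\sigma_1^2\le4$ and $\sigma_1^2-\sigma_2^2=2\cos\frac\pi{2L}-2\cos\frac\pi L\ge3/L^2$.

The top unit singular vector $w^*$ has blocks $c_tA_t\cdots A_1e_1$, where $c_t=\sqrt{2/L}\,\cos((t+\frac12)\frac\pi{2L})$. We have
$$\zeta:=\sum_{t\ge k}c_t^2=\frac12-\frac1{2L\sin(\pi/2L)}\ge\frac17.$$
A correct output satisfies $\|\hat w\mp w^*\|^2\le8\epsilon L^2/3\le1/36$ for one of the signs. Then $\sum_{t\ge k}c_t\hat w_t$ is within $\sqrt\zeta/6\le\zeta/2$ of $\pm\zeta v$. Theorem 6 with $p^*=k$ completes the proof. $\square$

## 5 Conclusion

Two gaps remain. For a constant approximation factor, Theorem 8 is a factor $\log\log d$ below the power method. The loss comes from the logarithm in (6), and we do not know whether a quantum algorithm can exploit it. For small $\epsilon$ we have not proved the product bound $\Omega(\epsilon^{-1/2}\log d)$, which holds for classical matrix-vector queries [3]. It would also be interesting to extend our bounds to problems whose output is a single number, such as estimating the spectral norm.

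## Appendix

### A Steering from a reference state

In this section we prove Lemma 5.

PROOF: [Lemma 5] Restrict $\mathcal R$ and $\mathcal H'$ to the finite dimensional supports of $\Psi$ and $\Phi$. The set $\{G\Phi:\|G\|\le\lambda\}$ is compact and convex, and it contains 0. Its point nearest to $\Psi$ therefore has norm at most 1. The distance to that point is
$$\max_{\|\chi\|\le1}\Big(\operatorname{Re}\langle\chi,\Psi\rangle-\max_{\|G\|\le\lambda}\operatorname{Re}\langle\chi,G\Phi\rangle\Big).$$
Let $\nu$ be the marginal of $\chi$ on $\mathcal H$. By duality of the trace and spectral norms, the inner maximum equals $\lambda F(\nu,\sigma)$, and the first term is at most $F(\nu,\rho)$.

Take a measurement attaining $F(\nu,\sigma)$ in Fact 2(5). The outcomes with $\rho_i>\lambda^2\sigma_i$ form a test of weight at most $\lambda^{-2}$ under $\sigma$, and hence at most $\eta^2$ under $\rho$. Using Cauchy-Schwarz on these outcomes,
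$$F(\nu,\rho)\le\sum_i\sqrt{\nu_i\rho_i}\le\lambda\sum_i\sqrt{\nu_i\sigma_i}+\eta=\lambda F(\nu,\sigma)+\eta.\quad\square$$

### B The spectrum of the hard matrix

In this section we prove Claim 9.

PROOF: [Claim 9] Draw each $V_i$ together with its vector $u_i$ from (3), independently over $i$ given $z$. Let $\bar u_i$ and $\bar z$ be the unit vectors along $u_i$ and $z$, and let $h_i=V_i\bar u_i/\sqrt q$.

With probability $1-o(1)$ we have $\|z\|\ge\sqrt{qn}$ and $\|z-\tau V_iu_i\|\le2\delta\sqrt{qn}$ for all $i$. In that case $\|h_i-\bar z\|\le4\delta$. The $i$th part of $A$ is
$$\bar u_ih_i^T+E_i,\qquad E_i=(\mathrm{Id}-\bar u_i\bar u_i^T)V_i^T/\sqrt q,\qquad\|E_i\|\le1.$$

Let $j\ne i$, and condition on $z$, $u_i$, $V_iu_i$ and $V_j$. On $u_i^\perp$, the $q$ blocks of $V_i$ are independent uniformly random isometries onto fixed hyperplanes. Hence for unit vectors $a\perp u_i$ and $b$, the quantity $\langle V_ia,V_jb\rangle/q$ is an average of $q$ independent centered subgaussian variables with variance proxy $O(1/n)$. It exceeds $1/(2m)$ in absolute value with probability at most $2e^{-cqn/m^2}$.

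Take a union bound over two $1/4$-nets, each of size at most $9^n$ [24]. For large $q$ it shows that $\|E_iE_j^T\|\le1/m$ for all $i\ne j$, with probability $1-o(1)$. The stack of the $E_i$ then has norm at most $\sqrt2$.

Let $f$ be the stack of the $\bar u_i$, so that $\|f\|=\sqrt m$. We have shown that
$$\|A-f\bar z^T\|\le4\delta\sqrt m+\sqrt2\le2.$$
In particular $\sigma_2(A)\le2$. An $\alpha$-approximation thus satisfies
$$\sqrt m\,\|(\mathrm{Id}-\hat w\hat w^T)\bar z\|\le2\alpha+2\le\sqrt m/2.$$
It follows that $|\langle\hat w,z\rangle|\ge\|z\|/2\ge\sqrt n/2$. $\square$
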